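\documentclass[11pt]{article}

\usepackage[margin=.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\wt}{\mathsf w}
\newcommand{\dOm}{\partial\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
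\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Minimax Rates and Sampling Budgets for Operator-Split Bayesian Learning of Elliptic PDEs with Ahlfors Regular Fractal Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the solution of an elliptic Dirichlet problem from $n_\Omega$ source values and $n_\partial$ boundary values, observed with Gaussian noise at uniformly distributed sensors. The coefficients are smooth, the data have H\"older smoothness $\beta-2>0$ and $\beta$, and the boundary of $\Omega\subset\R^d$ is Ahlfors regular of dimension $d-1+s$ with $0<s<1$. We determine the two-sample minimax risk in $L^2(\Omega)$ up to logarithmic factors, and its boundary term on interior subsets up to constants. An operator-split posterior with non-adaptive Gaussian output-layer priors attains these bounds. On interior subsets, the exponent of the boundary term is given by the $L^q$ spectrum of elliptic measure. If $\beta>(d-2)s$, which is automatic for $d\le4$, this term lies between $n_\partial^{-2\beta/(2\beta+s)}$ and $n_\partial^{-2\beta/(2\beta+s+1)}$ on every such domain, and neither exponent can be improved. For $d\le3$, balancing the two errors therefore takes polynomially more boundary than interior sensors, although the physics-informed loss suggests the opposite. Drawing the sensors from elliptic measure restores the boundary term $1/n_\partial$ on interior subsets. The proof also shows that the upper R\'enyi dimensions of elliptic measure of order $q>2-1/(d-1)$ are at most $d-1$ on these domains.
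\end{abstract}
\noindent\textbf{Keywords:} elliptic PDEs; minimax rates; posterior contraction; operator splitting; fractal boundaries; harmonic measure.

\section{Introduction}
Elliptic equations are often posed on irregular regions, such as porous electrodes and domains with rough interfaces. Mesh-free methods, including physics-informed neural networks (PINNs) \cite{RPK} and their Bayesian versions \cite{YMK}, appeal in this setting because they work with scattered interior and boundary points. When the values at these points are noisy, one needs to know how accurate the computed solution can be, and how the measurements should be divided between the interior and the boundary.

For smooth domains and the physics-informed loss, the lower bound of Zhao and Lu \cite{ZL} and the upper bound of Oguadimma \cite{Og} answer both questions. The operator-split method of \cite{Og} learns the source and the boundary values separately and pushes the two posteriors through the solution map. Its boundary rate depends only on the smoothness of the data and the dimension of the boundary, and it leads to a budget $n_\partial\asymp n_\Omega^\kappa$ with $\kappa<1$. A stability estimate \cite{MZ} then transfers the rate to the solution.

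We show that the answers change when the boundary is fractal and the error is measured on the solution. The dimension of the boundary no longer determines the rate. It does impose a sharp obstruction: for $d\le4$, recovering the solution, even far from the boundary, is at least as hard as nonparametric regression in the \emph{excess dimension} $s=\dim\dOm-(d-1)$.

\subsection{Summary of Contributions}
Throughout, the coefficients are smooth, $\dOm$ is Ahlfors regular of dimension $d-1+s$ with $s\in(0,1)$, and $\beta>2$ and the noise variances are known. No self-similarity or quantitative connectivity is assumed.
\begin{enumerate}[leftmargin=*]
\item We express the two-sample minimax risk for the solution through an explicit functional of elliptic measure. The bounds match up to logarithms in $L^2(\Omega)$, and up to constants on interior subsets when $d\ne4$. An operator-split posterior attains them (Theorem~\ref{thm:minimax}).
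\item We prove that uniform boundary sampling loses a power of $n_\partial$ on \emph{every} such domain. If $\beta>(d-2)s$, the boundary term on interior subsets lies between $n_\partial^{-2\beta/(2\beta+s)}$ and $n_\partial^{-2\beta/(2\beta+s+1)}$ (Theorem~\ref{thm:universal}). Both exponents are optimal in every dimension (Theorem~\ref{thm:sharp}).
\item We identify the exact exponent of this term from the $L^q$ spectrum $\tau$ of elliptic measure (Theorem~\ref{thm:exponent}), and prove that $\tau(q)\le(d-1)(q-1)$ for $q>2-1/(d-1)$ (Theorem~\ref{thm:renyi}).
\item Under an exterior corkscrew condition, we show that the interior lower bound persists, up to logarithms, for solutions that are $C^\beta$ up to the boundary. Hence the usual PINN stability estimate fails on all these domains (Theorem~\ref{thm:smooth}).
\item For $d\le3$, we show that the boundary error dominates unless $n_\partial\gtrsim n_\Omega^{1+s/(2\beta)}$. On interior subsets, sampling from elliptic measure removes the loss (Corollaries~\ref{cor:budget} and~\ref{cor:design}).
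\end{enumerate}

\subsection{Paper Organization}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} sets up the model and recalls the potential theory that we use. Section~\ref{sec:split} defines the rate functional and the posterior. Section~\ref{sec:main} proves the main results, Section~\ref{sec:examples} gives the extremal examples, and Section~\ref{sec:conclusion} discusses limitations.

\subsection{Related work}\label{sec:related}
\paragraph{Statistical theory for PDE solvers.}
Minimax rates for PINNs with homogeneous boundary values were obtained in \cite{LCLYB}. The two-sample model comes from \cite{ZL,Og}, and the upper bound in \cite{Og} rests on the regression theorem of \cite{KK}. Recent work treats regression under an imperfect PDE constraint \cite{Dou} and Bernstein--von Mises theorems for probabilistic solvers \cite{GW}. For regression itself, rates governed by the Minkowski dimension of the design are known \cite{NI}. They concern the boundary values in the sampling norm, which in our setting does not control the solution.

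\paragraph{Linear functionals and least favorable priors.}
Estimating a linear functional through its modulus of continuity is due to Donoho and Liu \cite{DL,Don}. The link between linear minimax estimators and least favorable Gaussian priors is classical \cite{Pin}, and simultaneous optimality for a function and its functionals is the plug-in property of \cite{BR}. Lemma~\ref{lem:prior} adapts these ideas. Our contribution is to evaluate the modulus, to show that its integral gives the global risk, and to bound it sharply over all geometries.

\paragraph{Dimension of harmonic measure.}
Planar harmonic measure has Hausdorff dimension at most one \cite{Mak,JW}; see \cite{Mak2} for its multifractal theory. In space, its dimension is less than $d$ \cite{Bou} but can exceed $d-1$ \cite{Wol}. Much stronger upper bounds have recently been proved \cite{CS,BJ}. On the boundaries considered here, Azzam \cite{Azz} proved a dimension drop, and Tolsa \cite{Tol} proved a related singularity theorem by integral identities for the Green function. Well-posedness on such domains is studied in \cite{BMP}. For the planar Laplacian, the inequality $\tau(q)\le q-1$ follows from \cite{JW}. For $d\ge3$, Wolff's examples show that the sharp exponent cannot be obtained from a universal Hausdorff dimension bound. We use instead the Stein--Weiss subharmonicity of $|\nabla v|^p$ for $p\ge(d-2)/(d-1)$ \cite{SW}. The same threshold appears in the monotonicity formulas of Agostiniani and Mazzieri \cite{AM} on level sets of capacitary potentials, which are the closest antecedent of Theorem~\ref{thm:renyi} known to us.

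\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
For $\gamma>0$, let $k=\lceil\gamma\rceil-1$. The norm $\norm h_{C^\gamma}$ is the maximum of the supremum norms on $\R^d$ of the derivatives of order at most $k$ and the $(\gamma-k)$-H\"older seminorms of those of order $k$. We write $\nu(h)=\int h\dd\nu$ and $\delta(x)=\dist(x,\dOm)$. An \emph{interior subset} is a nonempty open set $U\Subset\Omega$. Constants in $\lesssim$ and $\asymp$ may depend on the domain, the operator, $U$, and fixed parameters, but not on sample sizes, points, or scales.

\subsection{General Elliptic Equation}
Let $\Omega\subset\R^d$, $d\ge2$, be bounded, open, and connected. We consider
\begin{equation}\label{eq:pde}
\cL u:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\dOm .
\end{equation}
Here $A$ is symmetric and uniformly elliptic, $V\ge0$, and both are smooth on $\R^d$ and bounded together with their derivatives. The following is assumed throughout.

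\begin{assumption}\label{ass:AD}
There are $s\in(0,1)$ and a probability measure $\mu$ on $\dOm$ such that, with $D=d-1+s$,
\[
\mu(B(y,r))\asymp r^D\qquad\text{for all }y\in\dOm,\ 0<r\le1 .
\]
\end{assumption}
Thus $\mu$ is comparable to Hausdorff measure and serves as the uniform distribution on $\dOm$. The Koch snowflake is an example.

\subsection{Observations and Losses}
The data $\cD$ consist of independent observations
\[
f_i=f(X_i)+\eps_i,\quad X_i\sim\mathcal U(\Omega),\ i\le n_\Omega;\qquad
g_j=g(Y_j)+\eta_j,\quad Y_j\sim\mu,\ j\le n_\partial ,
\]
together with their locations, where $n_\Omega,n_\partial\ge2$. The errors are centered Gaussian variables, independent of the locations, with known variances $\sigma_\Omega^2,\sigma_\partial^2>0$. Fix $\beta>2$ and $K>0$, and let
$\mathcal C=\{(f,g):\norm f_{C^{\beta-2}}\le K,\ \norm g_{C^\beta}\le K\}$.
Let $u^*$ solve \eqref{eq:pde}. For a nonempty open set $U\subseteq\Omega$, the minimax risk is
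\[
\Risk_U=\inf_{\widehat u}\sup_{(f,g)\in\mathcal C}\E\norm{\widehat u-u^*}_{L^2(U)}^2 .
\]
The physics-informed loss is $\mathcal E(u)=\norm{\cL u-f}_{L^2(\Omega)}^2+\lambda\norm{u-g}_{L^2(\mu)}^2$, with $\lambda>0$ fixed.

\subsection{Known Theoretical Results}
We use standard interior estimates, Harnack's inequality, and Green function bounds \cite{GT,LSW}. Assumption~\ref{ass:AD} implies that every boundary point is regular \cite[Section 2]{Azz}. For bounded $F$ and continuous $G$, the solution in $C(\overline\Omega)$ with data $(F,G)$ is
\[
\cS(F,G)=\cS_0F+\cS_1G,\qquad \cS_0F(x)=\int_\Omega\Gamma(x,y)F(y)\dd y,\qquad \cS_1G(x)=\omega^x(G).
\]
The Green function $\Gamma$ is symmetric and positive. It is bounded by $C|x-y|^{2-d}$ if $d\ge3$, and by $C(1+|\log|x-y||)$ if $d=2$.

Let $\mathsf X$ be the diffusion with generator $\operatorname{div}(A\nabla\cdot)$, killed at rate $V$. The \emph{elliptic measure} $\omega^x(E)$ is the probability that $\mathsf X$, started at $x$, reaches $\dOm$ and first does so in $E$. We also write $\cS_1\theta(x)=\omega^x(\theta)$ for bounded Borel $\theta$. Fix $x_0\in\Omega$ and put $\omega=\omega^{x_0}$. By Harnack's inequality, $\omega^x\asymp\omega$ for $x$ in a compact subset of $\Omega$.

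Fix a nonzero $\phi\in C_c^\infty(\Omega)$ with $\phi\ge0$, and put $v=\cS_0\phi$. The next estimates are standard for the Laplacian, where (a) is Bourgain's lemma \cite{Bou}. We include the proofs to cover $\cL$.

\begin{lemma}\label{lem:pt}
There is $c_0>0$ such that the following hold for all $z\in\Omega$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\delta(z)\le r\le2\diam\Omega$, then $\mathsf X$ started at $z$ reaches $\dOm$ before leaving $B(z,3r)$ with probability at least $c_0$.
\item $|\nabla v(z)|\lesssim v(z)/\delta(z)$ and $v(z)\lesssim\delta(z)^{2-d}\omega(B(z,3\delta(z)))$.
\item $\omega^z(B(y,r))\lesssim(r/\delta(z))^{d-2}$ for $y\in\dOm$ and $r>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $y_0\in\dOm$ be nearest to $z$, let $B=B(z,3r)$, and put $h(x)=\int_{B(y_0,r)}\Gamma_B(x,y)\dd\mu(y)$. The Green function of $B$ satisfies $\Gamma_B(x,y)\lesssim r|x-y|^{1-d}$, and $\Gamma_B(x,y)\gtrsim r^{2-d}$ for $x,y\in B(z,2r)$. Since $D>d-1$, the function $h$ is continuous and $\sup h\lesssim r^{D+2-d}\lesssim h(z)$. It vanishes on $\partial B$ and solves $\cL h=0$ in $B\setminus\dOm$. By optional stopping, the probability in question is at least $h(z)/\sup h$.

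(b) On compact subsets of $\Omega$, both bounds follow from (a), Harnack's inequality, and the positivity of $v$. So let $r=\delta(z)$ be small enough that $\cL v=0$ in $B(z,r)$. The first bound is then the interior gradient estimate. For the second, let $\zeta=\cS_0\mathbf 1_{B(z,r/2)}$, the expected time spent in $B(z,r/2)$. Its maximum is attained in the closed ball. From there, $\mathsf X$ runs for mean time $O(r^2)$ before it moves a distance $9r/2$, and by (a) it is absorbed first with probability at least $c_0$. Hence $\sup\zeta\le Cr^2+(1-c_0)\sup\zeta$. Also $\omega^x(B(z,3r))\gtrsim1$ on $\overline B(z,r/2)$. The strong Markov property gives $\zeta(x)\lesssim r^2\omega^x(B(z,3r))$ on $\Omega$. Therefore
\[
r^dv(z)\lesssim\int_{B(z,r/2)}v=\int\phi\,\zeta\lesssim r^2\omega(B(z,3r)).
\]

(c) This is trivial for $d=2$. For $d\ge3$, it is the usual bound on the probability of hitting a ball, since the fundamental solution of $-\operatorname{div}(A\nabla\cdot)$ is comparable to $|x-y|^{2-d}$.
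\end{proof}

\section{Operator-split Bayesian Posterior}\label{sec:split}
A fractal boundary has no smooth charts. We replace them by a dyadic decomposition, then construct the two priors and push their posteriors through $\cS$.

\subsection{Boundary decomposition}
Let $\cQ_j$, $j\ge0$, be the set of half-open dyadic cubes of side $\ell(Q)=2^{-j}$ that meet $\dOm$. Then $\#\cQ_j\asymp2^{jD}$. For a family $\cF\subset\cQ:=\bigcup_j\cQ_j$, set
\[
\theta_\cF=\sum_{Q\in\cF}\ell(Q)^\beta\mathbf 1_Q,\qquad \wt(\cF)=\sum_{Q\in\cF}\ell(Q)^{2\beta+D}.
\]
\begin{definition}
For real $n\ge1$, call $\cF$ admissible if $\wt(\cF)\le1/n$. Define
\[
\rho_x(n)=\sup_{\cF\ \mathrm{admissible}}\ \sum_{Q\in\cF}\ell(Q)^\beta\omega^x(Q),\qquad
\rho(n)=\rho_{x_0}(n),\qquad b_U(n)=\int_U\rho_x(n)^2\dd x .
\]
\end{definition}
Finite families give the same supremum. If $U\Subset\Omega$, then $b_U(n)\asymp\rho(n)^2$.

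\begin{lemma}\label{lem:cubes}
(a) For each finite family $\cF$, there is $g_\cF\ge0$, supported in $\bigcup_{Q\in\cF}3\overline Q$, with $\norm{g_\cF}_{C^\beta}\le1$, $\norm{g_\cF}_{L^2(\mu)}^2\le\wt(\cF)$, and $g_\cF\gtrsim\theta_\cF$.

(b) If $\norm g_{C^\beta}\le1$, there is a family $\cF$ with $\wt(\cF)\le\norm g_{L^2(\mu)}^2$ and $|g|\lesssim\theta_\cF$ on $\dOm$.

Consequently, uniformly in $x$ and $n$, and with or without the restriction $g\ge0$,
\begin{equation}\label{eq:modulus}
\rho_x(n)\asymp\sup\{\omega^x(g):\norm g_{C^\beta}\le1,\ \norm g_{L^2(\mu)}^2\le1/n\}.
\end{equation}
\end{lemma}
\begin{proof}
(a) The function $r(y)=\max_{Q\in\cF}(\ell(Q)-\dist(y,Q))_+$ is $1$-Lipschitz and at most $1$. Let $\widetilde r(y)$ be the regularized distance \cite[Chapter VI, Theorem 2]{Ste} from $(y,0)$ to the epigraph of $r$ in $\R^{d+1}$. Then $\widetilde r\asymp r$, and $|\nabla^k\widetilde r|\lesssim r^{1-k}$ where $r>0$. Hence $|\nabla^k(\widetilde r^\beta)|\lesssim r^{\beta-k}$ there. This gives $\norm{\widetilde r^\beta}_{C^\beta}\lesssim1$: use the mean value theorem if $|y-y'|\le r(y)/2$, and the size bounds otherwise. Moreover, $\theta_\cF\lesssim r^\beta$ by summing a geometric series, and $r^{2\beta}\le\sum_{Q\in\cF}\ell(Q)^{2\beta}\mathbf 1_{3\overline Q}$. Take $g_\cF=c\,\widetilde r^\beta$.

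(b) We first recall a Remez-type property of sets of dimension $D>d-1$ (cf.\ \cite{JoW}). There is $c>0$ such that, for all $y\in\dOm$, $r\le1$, and polynomials $P$ of degree less than $\beta$,
\begin{equation}\label{eq:remez}
\mu\Big(B(y,r)\cap\Big\{|P|\ge c\sup_{B(y,r)}|P|\Big\}\Big)\ge cr^D .
\end{equation}
Otherwise, rescale a sequence of counterexamples to the unit ball and pass to a limit. This gives a nonzero measure, assigning mass $O(t^D)$ to balls of radius $t$, that is carried by the zero set of a nonzero polynomial. Such a set has dimension at most $d-1$, a contradiction.

Let $L\ge1$. Put $Q$ in $\cF$ if some $y\in Q\cap\dOm$ has $|g(y)|>L\ell(Q)^\beta$. Apply \eqref{eq:remez} to the Taylor polynomial at $y$, with $r=\ell(Q)$. For large $L$, we obtain $|g|\ge cLr^\beta/2$ on a subset of $B(y,r)$ of measure at least $cr^D$. These balls have bounded overlap within each generation, so
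\[
\wt(\cF)\lesssim\sum_j2^{-2j\beta}\mu\big(|g|\ge cL2^{-j\beta}/2\big)\lesssim L^{-2}\norm g_{L^2(\mu)}^2 .
\]
Fix $L$ large. If $g(y)\ne0$, let $j$ be the least index with $|g(y)|>L2^{-j\beta}$. Then $j\ge1$ and $|g(y)|\le2^\beta L2^{-j\beta}\le2^\beta L\,\theta_\cF(y)$.
\end{proof}

\subsection{Gaussian output-layer priors}\label{sec:priors}
Consider a regression model $y_i=h(Z_i)+\eps_i$, $i\le n$. The $Z_i$ have law $\mathrm P$ on a compact set $\mathcal Z\subset\R^d$, the noise is $\mathcal N(0,\sigma^2)$, and $h\in\mathcal H=\{\norm h_{C^\gamma}\le K\}$. For a finite positive measure $\nu$ on $\mathcal Z$, define the modulus
\[
m(\nu)=\sup\{\nu(h):\norm h_{C^\gamma}\le1,\ \norm h_{L^2(\mathrm P)}^2\le1/n\}.
\]
Given a measurable family $(\nu_t)$ of positive measures of bounded mass and a finite measure $w$, put
\[
\Lambda(h)=\int\nu_t(h)^2\,w(\mathrm dt),\qquad \mathsf M(\Lambda)=\int m(\nu_t)^2\,w(\mathrm dt).
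\]
Positive combinations of such losses have the same form, and $\mathsf M$ adds accordingly.

By the Arzel\`a--Ascoli theorem and universal approximation \cite{LLPS}, there is a finite set of ReLU networks $h_1,\dots,h_I$ within Hausdorff distance $n^{-2}$ of $\mathcal H$ in $C(\mathcal Z)$. For a probability vector $\pi$, consider the prior
\[
H=\sum_{k=1}^I\sqrt{\pi_k}\,\xi_kh_k,\qquad \xi_k\stackrel{\mathrm{i.i.d.}}\sim\mathcal N(0,1).
\]
This is a network with fixed hidden layers and Gaussian output weights. Let $\Phi(\pi)$ be its Bayes risk for the loss $\Lambda$, averaged over the design. The \emph{prior associated with $\Lambda$} is given by a maximizer $\pi^*$ of $\Phi$. It does not depend on the data.

\begin{lemma}\label{lem:prior}
A maximizer exists, and the corresponding posterior satisfies
\[
\sup_{h\in\mathcal H}\E_h\int\Lambda(H-h)\,\Pi(\mathrm dH\mid\mathbf Z,\mathbf y)\le C(K,\sigma)\,\mathsf M(\Lambda).
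\]
\end{lemma}
\begin{proof}
Let $c_\pi=\sum_k\pi_kh_k\otimes h_k$. The posterior mean is $\widehat H_\pi=c_\pi(\cdot,\mathbf Z)(c_\pi(\mathbf Z,\mathbf Z)+\sigma^2\mathrm{Id})^{-1}\mathbf y$. Its risk $R(\pi,h)=\E_h\Lambda(\widehat H_\pi-h)$ is continuous in $\pi$. The risk of any estimator linear in $\mathbf y$ is a quadratic form in $h$ plus a constant. Its average under the prior $\pi$ is therefore the $\pi$-average of its risks at the $h_k$. Thus
\[
\Phi(\pi)=\sum_k\pi_kR(\pi,h_k)=\min_{\pi'}\sum_k\pi_kR(\pi',h_k),
\]
and $\pi^*$ exists. For $\pi^t=(1-t)\pi^*+te_k$, we get
$\Phi(\pi^*)\ge\Phi(\pi^t)\ge(1-t)\Phi(\pi^*)+tR(\pi^t,h_k)$.
Letting $t\downarrow0$ shows that $R(\pi^*,h_k)\le\Phi(\pi^*)$ for every $k$.

We next bound $\Phi$. Fix $\nu=\nu_t$ and $m=m(\nu)$. Testing with a constant gives $\nu(\mathcal Z)\le\sqrt n\,m$. Apply the Hahn--Banach theorem to the embedding $h\mapsto(h,\sqrt n\,h)$ into $C^\gamma\times L^2(\mathrm P)$ with the maximum norm. It yields $\psi$ with
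\[
\norm\psi_{L^2(\mathrm P)}\le\sqrt n\,m,\qquad|\nu(h)-\mathrm P(\psi h)|\le m\norm h_{C^\gamma}.
\]
At each $h_k$, the linear estimator $n^{-1}\sum_i\psi(Z_i)y_i$ of $\nu(h_k)$ has bias at most $(K+2)m$ and variance at most $((K+1)^2+\sigma^2)m^2$. The Bayes estimator $\nu(\widehat H_\pi)$ has no larger Bayes risk. Integrating in $t$ gives $\Phi(\pi)\lesssim\mathsf M(\Lambda)$.

Given $h\in\mathcal H$, choose $h_k$ within $n^{-2}$ of it. For fixed design and noise, replacing $h_k$ by $h$ changes the estimation error by $O(1/n)$ in the supremum norm, since $|c_\pi|\le(K+1)^2$. As $\nu_t(\mathcal Z)\le\sqrt n\,m(\nu_t)$, it follows that $R(\pi^*,h)\lesssim\mathsf M(\Lambda)$. Finally, the posterior expectation of $\Lambda(H-\widehat H_{\pi^*})$ depends only on $\mathbf Z$ and has mean $\Phi(\pi^*)$.
\end{proof}

\begin{lemma}\label{lem:L2}
Suppose that $\mathcal Z$ meets $O(r^{-d'})$ grid cubes of side $r\le1$. Then the loss $\Lambda(h)=\norm h^2_{L^2(\mathrm P)}$, represented by point masses, has $\mathsf M(\Lambda)\lesssim n^{-2\gamma/(2\gamma+d')}$.
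\end{lemma}
\begin{proof}
For a grid cube $Q$, let $k_Q$ be the sum of squares of an orthonormal basis of the polynomials of degree less than $\gamma$ in $L^2(\mathrm P|_Q)$. Then $\int_Qk_Q\dd\mathrm P\lesssim1$. For almost every $z\in Q$, all such polynomials satisfy $P(z)^2\le k_Q(z)\int_QP^2\dd\mathrm P$. By Taylor's theorem, the squared modulus of the point mass at $z$ is at most $Cr^{2\gamma}+Ck_Q(z)(n^{-1}+r^{2\gamma}\mathrm P(Q))$. Hence $\mathsf M(\Lambda)\lesssim r^{2\gamma}+r^{-d'}/n$. Take $r=n^{-1/(2\gamma+d')}$.
\end{proof}

\subsection{Pushforward Posterior}
Define
\[
\epsilon_\Omega^2=n_\Omega^{-\frac{2(\beta-2)}{2\beta-4+d}},\qquad
\epsilon_\partial^2=n_\partial^{-\frac{2\beta}{2\beta+D}},\qquad
a(n)=n^{-\min\{1,\frac{2\beta}{2\beta-4+d}\}} .
\]
Put $\bar a(n)=a(n)\log n$ if $d=4$, and $\bar a=a$ otherwise. Let $r_\Omega=n_\Omega^{-1/(2\beta-4+d)}$ if $d\ge4$, and $r_\Omega=0$ if $d\le3$. Let $\cS_0'$ be the operator with kernel $\Gamma(x,y)\mathbf 1_{|x-y|>r_\Omega}$. We give $F$ and $G$ the independent priors associated with
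\[
\Lambda_\Omega(h)=\frac{\norm{\cS_0'h}_{L^2(\Omega)}^2}{\bar a(n_\Omega)}+\frac{\norm h_{L^2(\Omega)}^2}{\epsilon_\Omega^2},\qquad
\Lambda_\partial(h)=\frac{\norm{\cS_1h}_{L^2(U)}^2}{b_U(n_\partial)}+\frac{\norm h_{L^2(\mu)}^2}{\epsilon_\partial^2},
\]
with $\gamma=\beta-2$ and $\gamma=\beta$, respectively. As in \cite{Og}, the posterior $\Pi_\cS(\cdot\mid\cD)$ is the image of the product posterior under $(F,G)\mapsto\cS(F,G)$.

\section{Main Results}\label{sec:main}
We first show that $a$ and $b_U$ describe the minimax risk. We then prove an estimate for elliptic measure, use it to evaluate $\rho$, and derive the sampling budget.

\subsection{Posterior Contraction and Minimax Risk}
The lower bounds use the following form of Assouad's argument.

\begin{lemma}\label{lem:test}
In the model of Section~\ref{sec:priors}, let $\varphi_1,\dots,\varphi_l$ have disjoint supports, with $\norm{\varphi_k}_{C^\gamma}\le1$ and $\norm{\varphi_k}^2_{L^2(\mathrm P)}\le1/n$. Let $T$ be a linear map into $L^2(U)$. The minimax squared risk for $Th$ over the functions $h=\frac K2\sum_k\pm\varphi_k\in\mathcal H$ is at least $c(K,\sigma)\sum_k\norm{T\varphi_k}_{L^2(U)}^2$.
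\end{lemma}
\begin{proof}
Choose the signs $\xi_k$ independently and uniformly. The likelihood factorizes, so they remain independent under the posterior. The Bayes risk is thus $\frac{K^2}4\sum_k\norm{T\varphi_k}^2\,\E\operatorname{Var}(\xi_k\mid\mathbf Z,\mathbf y)$. Flipping one sign gives a Kullback--Leibler divergence of at most $K^2/(2\sigma^2)$. The two-point bound \cite[Theorem 2.2]{Tsy} then bounds each expected variance from below.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $U\subseteq\Omega$ be nonempty and open. Uniformly over $(f,g)\in\mathcal C$,
\begin{equation}\label{eq:upper}
\E\int\norm{u-u^*}_{L^2(U)}^2\,\Pi_\cS(\mathrm du\mid\cD)\lesssim\bar a(n_\Omega)+b_U(n_\partial),\qquad
\E\int\mathcal E(u)\,\Pi_\cS(\mathrm du\mid\cD)\lesssim\epsilon_\Omega^2+\epsilon_\partial^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:global}
a(n_\Omega)+\frac{b_U(n_\partial)}{(\log n_\partial)^{2d+2}}\lesssim\Risk_U\lesssim\bar a(n_\Omega)+b_U(n_\partial).
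\end{equation}
If $U\Subset\Omega$, then
\begin{equation}\label{eq:interior}
a(n_\Omega)+\rho(n_\partial)^2\lesssim\Risk_U\lesssim\bar a(n_\Omega)+\rho(n_\partial)^2 .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} By \eqref{eq:modulus} and Lemma~\ref{lem:L2}, $\mathsf M(\Lambda_\partial)\lesssim1$. By Cauchy--Schwarz, the squared modulus of $h\mapsto\cS_0'h(x)$ is at most
\[
\frac{|\Omega|}{n_\Omega}\int_{|x-y|>r_\Omega}\Gamma(x,y)^2\dd y\lesssim\bar a(n_\Omega).
\]
Hence $\mathsf M(\Lambda_\Omega)\lesssim1$ as well. Schur's test gives $\norm{\cS_0-\cS_0'}_{L^2\to L^2}\lesssim r_\Omega^2$, and $r_\Omega^4\epsilon_\Omega^2\le a(n_\Omega)$. For $u=\cS(F,G)$, we therefore have
\[
\norm{u-u^*}_{L^2(U)}^2\lesssim\bar a(n_\Omega)\Lambda_\Omega(F-f)+b_U(n_\partial)\Lambda_\partial(G-g),
\]
and $\mathcal E(u)\le\epsilon_\Omega^2\Lambda_\Omega(F-f)+\lambda\epsilon_\partial^2\Lambda_\partial(G-g)$. Lemma~\ref{lem:prior} proves \eqref{eq:upper}. By Jensen's inequality, the posterior mean gives the upper bounds on $\Risk_U$.

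\emph{Source lower bound.} Set $g=0$ and $r\asymp n_\Omega^{-1/(2\beta-4+d)}$. Place $\asymp r^{-d}$ disjoint smooth bumps $u_k$ of width $r$ and height $cr^\beta$ in $U$. Lemma~\ref{lem:test}, with $\varphi_k=\cL u_k$ and $T=\cS_0$, gives $\Risk_U\gtrsim r^{2\beta}$. One bump of fixed width and height $cn_\Omega^{-1/2}$ gives $\Risk_U\gtrsim1/n_\Omega$.

\emph{Boundary lower bound.} Set $f=0$ and $n=n_\partial$. Applying Lemma~\ref{lem:test} to one function $g_\cF$, with $\cF$ nearly optimal at $x_0$, proves \eqref{eq:interior}. A constant function gives $\Risk_U\gtrsim1/n$ for every $U$. In particular, we may assume that $n$ is large.

For \eqref{eq:global}, we need perturbations that are nearly optimal at many points at once. Let $r_n$ be the largest dyadic number with $r_n^{2\beta+D}\le1/n$. Cubes in admissible families have side at most $r_n$. Let $L=C_1\log n$, with $C_1$ large. For dyadic $t\in[r_n,\diam\Omega]$, choose a maximal $t/4$-separated subset $\mathcal N_t$ of $\{z\in\Omega:t\le\delta(z)\le2t\}$. For $z\in\mathcal N_t$, consider the finite admissible families all of whose cubes meet $B(z,3Lt)$. Choose one that maximizes $\omega^z(\theta_\cF)$ up to a factor of two, and let $g_{t,z}$ be its function from Lemma~\ref{lem:cubes}(a). For $Q\in\cQ$ of side $r_n$, put $g_Q=g_{\{Q\}}$. We claim that, for all $x\in\Omega$,
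\begin{equation}\label{eq:local}
\rho_x(n)\lesssim\sum_t\ \sum_{z\in\mathcal N_t\cap B(x,2Lt)}\cS_1g_{t,z}(x)+\sum_{\substack{\ell(Q)=r_n\\ \dist(x,Q)\le Lr_n}}\cS_1g_Q(x)+\frac1n .
\end{equation}

Fix an admissible $\cF$. Then $\omega^x(\theta_\cF)$ is the expectation of $\theta_\cF$ at the exit point of $\mathsf X$. While it stays in $\{\delta\le2t\}$, the process is absorbed with probability at least $c_0$ before each further displacement of $6t$, by Lemma~\ref{lem:pt}(a). So the probability that it leaves $B(x,Lt)$ while staying in $\Omega\cap\{\delta\le2t\}$ is at most $n^{-2}$. Discarding these events for all $t$ costs $O(1/n)$. Classify the remaining paths by the maximum $\delta^*$ of $\delta$ before exit.

If $\delta^*\le r_n$, the exit point is within $Lr_n$ of $x$. Since $\theta_\cF\lesssim r_n^\beta$, these paths contribute at most a constant times the second sum in \eqref{eq:local}.

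If $t<\delta^*\le2t$, let $T$ be the first time at which $\delta\ge t$. Then $\mathsf X_T$ is within $t/4$ of some $z\in\mathcal N_t\cap B(x,2Lt)$, and the exit point lies in $B(z,3Lt)$. For $|z'-z|\le t/4$, Harnack's inequality and the choice of $g_{t,z}$ give
\[
\omega^{z'}(\theta_\cF\mathbf 1_{B(z,3Lt)})\lesssim\omega^z(\theta_\cF\mathbf 1_{B(z,3Lt)})\lesssim\cS_1g_{t,z}(z)\lesssim\cS_1g_{t,z}(z').
\]
Apply the strong Markov property at $T$, and then optional stopping to the nonnegative solution $\cS_1g_{t,z}$. The paths assigned to $(t,z)$ contribute at most $C\cS_1g_{t,z}(x)$. This proves \eqref{eq:local}.

The right side of \eqref{eq:local} has $O((\log n)^{d+1})$ terms. Each $g_{t,z}$ is supported in $B(z,CLt)$. By greedy coloring at each scale, the collection $\mathcal G$ of all $g_{t,z}$ and $g_Q$ splits into $O((\log n)^{d+1})$ classes, each with disjoint supports. Cauchy--Schwarz and Lemma~\ref{lem:test}, applied to each class, now give
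\[
b_U(n)\lesssim(\log n)^{d+1}\sum_{\varphi\in\mathcal G}\norm{\cS_1\varphi}_{L^2(U)}^2+n^{-2}\lesssim(\log n)^{2d+2}\,\Risk_U .\qedhere
\]
\end{proof}

\begin{remark}[Contraction and credible balls]
Let $R^2=\bar a(n_\Omega)+b_U(n_\partial)$. By \eqref{eq:upper} and Markov's inequality, $\Pi_\cS$ contracts at rate $R$ in $L^2(U)$. The ball of radius $MR$ around the posterior mean has frequentist coverage and expected posterior mass at least $1-C/M^2$, uniformly over $\mathcal C$.
\end{remark}

\subsection{Concentration of Elliptic Measure}
To bound $\rho$ from below on every domain, we must show that $\omega$ cannot spread evenly over a fractal boundary. The key step is a subsolution built from the gradient of $v=\cS_0\phi$.

\begin{lemma}\label{lem:sub}
Let $\frac{d-2}{d-1}<p<1$. There are $x_1\in\Omega$ and $c>0$ with the following property. Let $O\subset\Omega$ be open with $x_1\in O$, and suppose that $v(z)/\delta(z)\to0$ as $z\to\dOm$ within $O$. If $\theta\ge0$ is bounded and Borel, and $(v/\delta)^p\le\cS_1\theta$ on $\Omega\cap\partial O$, then $\omega(\theta)\ge c$.
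\end{lemma}
\begin{proof}
Use the Riemannian metric $A^{-1}$ for gradients, Hessians, and norms. Then $\mathcal A:=\operatorname{div}(A\nabla\cdot)$ equals $\Delta+\langle b,\nabla\cdot\rangle$, where $\Delta$ is the Laplace--Beltrami operator and $b$ is a smooth vector field. Put $N=|\nabla v|$ and $H=\nabla^2v$.

We work first on $\{N>v\}\setminus\supp\phi$. There $\mathcal Av=Vv$, so $|\operatorname{tr}H|\le CN$. Bochner's formula gives
\[
\tfrac12\mathcal AN^2=|H|^2+\langle\nabla v,\nabla(Vv)\rangle+(\operatorname{Ric}-\nabla b)(\nabla v,\nabla v)\ge|H|^2-CN^2 .
\]
In an orthonormal frame with $e_1=\nabla v/N$, we have $|\nabla N|^2=\sum_jH_{1j}^2$. Since $1-p<1/(d-1)$,
\[
|H|^2\ge H_{11}^2+2\sum_{j\ge2}H_{1j}^2+\frac{(\operatorname{tr}H-H_{11})^2}{d-1}\ge(2-p)|\nabla N|^2-C_p(\operatorname{tr}H)^2 .
\]
It follows that
\[
\mathcal AN^p=pN^{p-2}\big(\tfrac12\mathcal AN^2-(2-p)|\nabla N|^2\big)\ge-CN^p,
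\]
and hence $\cL N^p\le C_2N^p$. On the same set,
\[
\cL v^p=(1-p)Vv^p+p(1-p)v^{p-2}N^2\ge p(1-p)N^p .
\]
Set $W=N^p-Mv^p$, where $M\ge\max\{1,C_2/(p(1-p))\}$ is so large that $W<0$ on $\supp\phi$. The open set $\{W>0\}$ lies in $\{N>v\}\setminus\supp\phi$. Thus $W$ is smooth there and satisfies $\cL W\le0$.

This set is nonempty. Otherwise $\nabla\log v$ would be bounded on $\Omega$, and $v$ could not tend to zero along a segment to a nearest boundary point. Fix $x_1$ with $W(x_1)>0$. By Lemma~\ref{lem:pt}(b), $W\le C_3(v/\delta)^p$ on $\Omega$. The function $W-C_3\cS_1\theta$ is a subsolution wherever it is positive, and its upper limit on $\partial O$ is nonpositive. The maximum principle and Harnack's inequality give $W(x_1)\le C_3\cS_1\theta(x_1)\lesssim\omega(\theta)$.
\end{proof}

The $L^q$ spectrum of $\omega$ is
\[
\tau(q)=\liminf_{j\to\infty}\Big(-\frac1j\log_2\sum_{Q\in\cQ_j}\omega(Q)^q\Big),\qquad q\ge1 .
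\]
For $q>1$, the ratio $\tau(q)/(q-1)$ is the lower R\'enyi dimension of order $q$. The upper one is defined with $\limsup$.

\begin{theorem}\label{thm:renyi}
For every $q>2-\frac1{d-1}$ and all $j\ge0$,
\[
\sum_{Q\in\cQ_j}\omega(Q)^q\gtrsim2^{-j(d-1)(q-1)} .
\]
Thus both R\'enyi dimensions of order $q$ are at most $d-1$, and $\tau(q)\le(d-1)(q-1)$.
\end{theorem}
\begin{proof}
By Jensen's inequality, it suffices to treat $p=q-1<1$. We may assume that $r=2^{-j}<\delta(x_1)$. Take $O=\{z\in\Omega:\delta(z)>r\}$ and $\theta(y)=(r^{1-d}\omega(B(y,6r)))^p$. If $\delta(z)=r$, parts (b) and (a) of Lemma~\ref{lem:pt} give
\[
(v(z)/r)^p\lesssim\big(r^{1-d}\omega(B(z,3r))\big)^p\lesssim\cS_1\theta(z).
\]
Lemma~\ref{lem:sub} yields $1\lesssim\omega(\theta)\lesssim r^{(1-d)p}\sum_{Q\in\cQ_j}\omega(Q)^q$.
\end{proof}

\subsection{The Boundary Rate}
We now apply Lemma~\ref{lem:sub} at a scale that varies along the boundary. This gives a lower bound for every sample size, with no logarithmic loss.

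\begin{theorem}\label{thm:universal}
If $\beta>(d-2)s$, in particular if $d\le4$, then for all $n\ge1$,
\begin{equation}\label{eq:range}
n^{-\frac{2\beta}{2\beta+s}}\lesssim\rho(n)^2\lesssim n^{-\frac{2\beta}{2\beta+s+1}} .
\end{equation}
Without this condition, the upper bound still holds, and $\rho(n)^2\gtrsim n^{-2p/(1+p)}$ for every $p<1$ with $p\ge\frac\beta{\beta+s}$ and $p>\frac{d-2}{d-1}$.
\end{theorem}
\begin{proof}
An admissible family contains at most $r^{-2\beta-D}/n$ cubes of side $r$. Lemma~\ref{lem:pt}(c) therefore gives
\begin{equation}\label{eq:pointupper}
\rho_x(n)\lesssim\sum_{r\ \mathrm{dyadic}}r^\beta\min\Big\{1,\frac1{n\,\delta(x)^{d-2}r^{2\beta+s+1}}\Big\}\lesssim\big(n\,\delta(x)^{d-2}\big)^{-\frac\beta{2\beta+s+1}},
\end{equation}
which proves the upper bound.

For the lower bound, fix $p$ as stated. The choice $p=\beta/(\beta+s)$ is allowed exactly when $\beta>(d-2)s$, and it gives \eqref{eq:range}. Since $\rho$ is nonincreasing, we may take $n$ large. Put
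\[
J=n^{1/(1+p)},\qquad O=\{z\in\Omega:v(z)<J\delta(z)^{\beta+s+1}\}.
\]
Then $x_1\in O$, and $\delta\le1/12$ on $\Omega\setminus O$. On $\overline O\cap\Omega$,
\begin{equation}\label{eq:onO}
(v/\delta)^p\le J^p\delta^{p(\beta+s)}\lesssim J^p\delta^\beta .
\end{equation}

Let $z\in\Omega\setminus O$. By Lemma~\ref{lem:pt}(b), $\omega(B(z,3\delta(z)))\gtrsim J\delta(z)^{\beta+D}$. Cover $B(z,3\delta(z))\cap\dOm$ by at most $2^d$ mutually touching cubes of $\cQ$ with a common side in $[6\delta(z),12\delta(z))$. The one of largest measure belongs to
\[
\cF^*=\{Q\in\cQ:\omega(Q)\ge c_1J\ell(Q)^{\beta+D}\}
\]
for a fixed $c_1>0$. Let $\cF'$ consist of all cubes used in these covers. Each of them touches a cube of $\cF^*$ of the same size and no smaller measure. Hence $\omega(\theta_{\cF'})\le3^d\omega(\theta_{\cF^*})$. By Lemma~\ref{lem:pt}(a), $\cS_1\theta_{\cF'}\gtrsim\delta^\beta$ on $\Omega\setminus O$. In view of \eqref{eq:onO}, Lemma~\ref{lem:sub} applies to $CJ^p\theta_{\cF'}$ and gives $\omega(\theta_{\cF^*})\gtrsim J^{-p}$.

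Choose a finite $\cF\subset\cF^*$ with $S:=\omega(\theta_\cF)\gtrsim J^{-p}$. The definition of $\cF^*$ gives $\wt(\cF)\le S/(c_1J)$. Insert the function $\min\{1,(n\wt(\cF))^{-1/2}\}\,g_\cF$ in \eqref{eq:modulus}. We obtain
\[
\rho(n)\gtrsim\min\big\{S,\sqrt{JS/n}\big\}\gtrsim J^{-p}=n^{-p/(1+p)} .\qedhere
\]
\end{proof}

The position of a given domain within this range is determined by $\tau$.

\begin{theorem}\label{thm:exponent}
The equation
\[
\tau(q)+\beta(2-q)=D(q-1)
\]
has a unique solution $q_*>1$. It satisfies $q_*<2$, and
\[
\liminf_{n\to\infty}\frac{\log(1/\rho(n))}{\log n}=1-\frac1{q_*}.
\]
\end{theorem}
\begin{proof}
The function $\tau$ is a lower limit of concave functions, and $0\le\tau(q)\le D(q-1)$. Hence $\Psi(q)=\tau(q)+\beta(2-q)-D(q-1)$ is concave and continuous on $[1,\infty)$. We have $\Psi(1)=\beta$, and $\Psi(2)\le-s$ by Theorem~\ref{thm:renyi}. So $\Psi$ has one zero $q_*\in(1,2)$, is positive before it, and is negative after it.

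For $1<q<q_*$, H\"older's inequality gives
\[
\omega(\theta_\cF)\le\wt(\cF)^{1-1/q}\Big(\sum_{Q\in\cQ}\omega(Q)^q\ell(Q)^{\beta(2-q)-D(q-1)}\Big)^{1/q}.
\]
The series converges because $\Psi(q)>0$. Thus $\rho(n)\lesssim n^{-(1-1/q)}$.

Conversely, suppose that this bound holds for some $q>1$ and all $n$. For large $j$, put $r=2^{-j}$ and list the measures of the cubes of $\cQ_j$ as $\omega_1\ge\omega_2\ge\cdots$. The first $k$ cubes have weight $kr^{2\beta+D}\le1$, so $kr^\beta\omega_k\lesssim(kr^{2\beta+D})^{1-1/q}$. Equivalently, $\omega_k^q\lesssim k^{-1}r^{D(q-1)-\beta(2-q)}$. The sum of $k^{-1}$ over $k\le\#\cQ_j$ is $O(j)$. Hence $\Psi(q)\ge0$, that is, $q\le q_*$.
\end{proof}

Solutions with data in $\mathcal C$ need not be smooth up to a fractal boundary. The next result shows that the slow rates also occur for the solution class of \cite{ZL,Og}.

\begin{theorem}\label{thm:smooth}
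Suppose that, for some $c>0$, each set $B(y,r)\setminus\overline\Omega$ with $y\in\dOm$ and $r\le1$ contains a ball of radius $cr$. Let $U\Subset\Omega$. For every $n\ge2$, there is $u_n\in C_c^\infty(\R^d)$ with $\cL u_n=0$ in $\Omega$ and
\[
\norm{u_n}_{C^\beta}\le1,\qquad\norm{u_n}_{L^2(\mu)}^2\le1/n,\qquad\norm{u_n}_{L^2(U)}\gtrsim\rho(n)/\log n .
\]
Consequently, the minimax risk in $L^2(U)$ over $\{\norm{u^*}_{C^\beta}\le K\}$ is at least a constant times $a(n_\Omega)+\rho(n_\partial)^2/(\log n_\partial)^2$. Also, the estimate $\norm{u-u^*}^2_{L^2(U)}\lesssim\mathcal E(u)$ fails, even for smooth $u$ and $u^*=0$.
\end{theorem}
\begin{proof}
We have $\rho(n)\gtrsim n^{-1/2}$. So cubes with $\ell(Q)^\beta\le c'n^{-1/2}$ contribute at most $\rho(n)/2$ when $c'$ is small, and only $O(\log n)$ generations remain. Hence some admissible $\cF\subset\cQ_j$ has $\omega(\theta_\cF)\gtrsim\rho(n)/\log n$. Put $r=2^{-j}$.

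For each $Q\in\cQ_j$, choose $y_Q\in Q\cap\dOm$. Let $b_Q\ge0$ be a translate of a fixed smooth bump dilated by $r$, supported in $B(y_Q,r)\setminus\overline\Omega$. Put $b=\sum_{Q\in\cQ_j}b_Q$ and $b_\cF=\sum_{Q\in\cF}b_Q$. On a fixed large ball, solve
\[
(\cL+r^{-2}b)h=r^{-2}b_\cF
\]
with zero boundary values. Then $0\le h\le1$ and $\cL h=0$ in $\Omega$. Interior estimates at scale $r$ give $|\nabla^kh|\lesssim r^{-k}$ on a fixed neighborhood of $\overline\Omega$.

Let $B_Q=B(y_Q,2dr)$. For $Q\in\cF$, we have $(\cL+Cr^{-2})h\ge r^{-2}b_Q$ in $B_Q$. By scaling, the Green function of $\cL+Cr^{-2}$ in $B_Q$ is at least $c''r^{2-d}$ on the concentric ball of half the radius. Thus $h\gtrsim1$ on $Q$, and $r^\beta h\gtrsim\omega(\theta_\cF)$ on $U$.

Testing the equation with $h$ gives $\int(r^2|\nabla h|^2+bh^2)\lesssim r^d\,\#\cF$. Poincar\'e's inequality gives $\int_{B_Q}h^2\lesssim\int_{B_Q}(r^2|\nabla h|^2+b_Qh^2)$. If $B_Q$ misses $\supp b_\cF$, then $h$ is a subsolution in $B_Q$, so $\sup_Qh^2\lesssim r^{-d}\int_{B_Q}h^2$. There are only $O(\#\cF)$ other cubes. Summing over $Q$ yields $\norm h_{L^2(\mu)}^2\lesssim r^D\,\#\cF$. We may therefore take $u_n$ to be a small multiple of $r^\beta\chi h$, with a fixed cutoff $\chi$ equal to $1$ near $\overline\Omega$.

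The minimax bound follows from Lemma~\ref{lem:test}, applied to $u_n$ and to the interior bumps in the proof of Theorem~\ref{thm:minimax}. For $u^*=0$, we have $\mathcal E(u_n)\le\lambda/n$, whereas $n\rho(n)^2/(\log n)^2\to\infty$ by Theorem~\ref{thm:universal}.
\end{proof}

\begin{corollary}[Boundary sampling budget]\label{cor:budget}
Let $d\le3$, so that the source term is $1/n_\Omega$. For any nonempty open $U\subseteq\Omega$, the bound $\Risk_U=O(1/n_\Omega)$ requires
\[
n_\partial\gtrsim n_\Omega^{1+s/(2\beta)} .
\]
If $U\Subset\Omega$ and $n_\partial=\lceil n_\Omega^\kappa\rceil$, the bound holds for $\kappa>\kappa_*$ and fails for $\kappa<\kappa_*$, where
\[
1+\frac s{2\beta}\le\kappa_*:=\frac{q_*}{2(q_*-1)}\le1+\frac{s+1}{2\beta}.
\]
\end{corollary}
\begin{proof}
The risk $\Risk_U$ increases with $U$, so the first claim follows from \eqref{eq:interior} and \eqref{eq:range}. The others follow from these two bounds, Theorem~\ref{thm:exponent}, and the monotonicity of $\rho$.
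\end{proof}
By comparison, balancing $\epsilon_\Omega$ and $\epsilon_\partial$ as in \cite{Og} gives the exponent $\frac{(\beta-2)(2\beta+D)}{\beta(2\beta-4+d)}$, which is always less than one.

\begin{corollary}[Sensor placement]\label{cor:design}
Let $U\Subset\Omega$, and draw the boundary sensors from $\omega/\omega(\dOm)$ in place of $\mu$. Use the boundary prior associated with $\norm{\cS_1h}^2_{L^2(U)}$. Then the first bound in \eqref{eq:upper} holds with $1/n_\partial$ in place of $b_U(n_\partial)$. No boundary design gives a minimax risk of smaller order than $1/n_\partial$.
\end{corollary}
\begin{proof}
For $x\in U$, Harnack's inequality gives $|\omega^x(h)|\lesssim\norm h_{L^2(\omega)}$. Hence $m(\omega^x)^2\lesssim1/n_\partial$, and Lemma~\ref{lem:prior} applies. For any design, the constants $g=\pm cn_\partial^{-1/2}$ give bounded Kullback--Leibler divergence.
\end{proof}
The same argument gives $1/n_\partial$ for the Laplacian on a Lipschitz domain with uniform sensors, because its Poisson kernel is square integrable \cite{Dah}. The loss in Theorem~\ref{thm:universal} thus comes from combining a fractal boundary with uniform sampling.

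\section{Examples}\label{sec:examples}
\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $s\in(0,1)$, $\beta>2$, and $\eps>0$. Among the domains and operators of Section~\ref{sec:prelim}, there is a pair with $\rho(n)^2\lesssim n^{-2\beta/(2\beta+s)}$ and a pair with $\rho(n)^2\gtrsim n^{-2\beta/(2\beta+s+1)-\eps}$. For $d=2$ and $\cL=-\Delta$, every star-shaped domain satisfying Assumption~\ref{ass:AD} has
\[
\Risk_U\asymp n_\Omega^{-1}+n_\partial^{-\frac{2\beta}{2\beta+s}}\qquad(U\Subset\Omega).
\]
\end{theorem}
The proof occupies this section. In the first two parts, $d=2$ and $\cL=-\Delta$.

\subsection{Star-Shaped Domains}
Let $\Omega$ be star-shaped about $x_0=0$, with Riemann map $\varphi$ from the unit disc and $\varphi(0)=0$. We use standard facts from \cite{Pom}. The function $\varphi(\zeta)/(\zeta\varphi'(\zeta))$ has positive real part, so it lies in the Hardy space $H^p$ for every $p<1$. Hence the circular means of $|\varphi'|^{-p}$ are bounded.

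Fix $1<q<1+p<2$ and a small $r=2^{-j}$. Green's formula with a cutoff gives $\omega(Q)\lesssim r^{-2}\int_{3Q\cap\Omega}\Gamma(0,\cdot)$ for $Q\in\cQ_j$. Write $t=1-|\zeta|$. Near the boundary, $\Gamma(0,\varphi(\zeta))\asymp t$, and Koebe's theorem gives $\delta(\varphi(\zeta))\asymp t|\varphi'(\zeta)|$. By Jensen's inequality and a change of variables,
\[
\sum_{Q\in\cQ_j}\omega(Q)^q\lesssim r^{-2}\int_{\{t|\varphi'|\le Cr\}}t^q|\varphi'|^2\lesssim\int_0^rt^{q-2}\dd t+r^p\int_r^1t^{q-2-p}\dd t\lesssim r^{q-1}.
\]
Here we used $|\varphi'|^2\lesssim(r/t)^2$ for $t\le r$, and $|\varphi'|^2\lesssim(r/t)^{2+p}|\varphi'|^{-p}$ for $t>r$. By H\"older's inequality, $k$ cubes of side $r$ have total measure at most $C(kr)^{1-1/q}$. Choose $q$ with $1-1/q>\beta/(2\beta+s)$. Then
\[
\rho(n)\lesssim\sum_{r\ \mathrm{dyadic}}r^\beta\min\big\{1,(nr^{2\beta+s})^{-(1-1/q)}\big\}\lesssim n^{-\frac\beta{2\beta+s}} .
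\]
Together with \eqref{eq:interior} and \eqref{eq:range}, this proves the last assertion of the theorem.

Such domains exist for every $s$, by a variant of Peano's construction. Choose bounded odd integers $k_j\ge1$ such that $r_j:=\prod_{i\le j}(2k_i)^{-1}\asymp2^{-j/(1-s)}$. Start from $P_0(t)=t$ on $[0,1]$. To obtain $P_j$, halve each linear piece of $P_{j-1}$, and replace each half by a zigzag of $k_j$ equal pieces with the same endpoints, each traversing the range of that half. The $P_j$ converge uniformly to a continuous $P$. On each grid interval of length $r_j$, the values of $P$ are uniformly distributed over an interval of length $2^{-j}$. The image of Lebesgue measure on the graph therefore gives mass $\asymp2^jr_j^2\asymp r_j^{1+s}$ to balls of radius $r_j$ centered on the graph. Thus
\[
\Omega_0=\{te^{i\vartheta}:0\le t<1+P(|\vartheta|/\pi),\ |\vartheta|\le\pi\}
\]
is star-shaped and satisfies Assumption~\ref{ass:AD}.

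\subsection{Domains with Sparse Holes}
Let $E$ be a similar copy of $\overline{\Omega_0}$ inside a disc contained in $\{2<|z|<3\}$. For $M\ge10$, put
\[
\Omega=\Omega_0\setminus\Big(\{0\}\cup\bigcup_{k\ge1}M^{-k}E\Big).
\]
This domain is connected, and its boundary is Ahlfors regular of dimension $1+s$. Brownian motion started on $|z|=M^{-k}$ reaches $|z|=4M^{-k-1}$ before $|z|=2M^{-k}$ with probability $\log2/\log(M/2)$. From there, it reaches $|z|=M^{-k-1}$ within $\Omega$ with probability bounded below independently of $M$ and $k$. Iterating and applying Lemma~\ref{lem:pt}(a), we get $\omega(B(0,r))\gtrsim r^\eta$, where $\eta=\log(C\log M)/\log M$ and $C$ does not depend on $M$. A single cube of side $r\asymp n^{-1/(2\beta+1+s)}$ gives $\rho(n)\gtrsim n^{-(\beta+\eta)/(2\beta+s+1)}$. Finally, $\eta\to0$ as $M\to\infty$.

\subsection{Higher Dimensions}
Translate either planar example $\Omega'$ into the half-plane $\{(x_1,t):t>1\}$. For $d\ge3$, let $\Omega=\{(x_1,x')\in\R\times\R^{d-1}:(x_1,|x'|)\in\Omega'\}$. The product of the planar boundary measure and the uniform measure on $\mathbb S^{d-2}$ satisfies Assumption~\ref{ass:AD} with the same $s$. Take $V=0$ and $A=|x'|^{2-d}\,\mathrm{Id}$ near $\overline\Omega$. The rotation-invariant solutions of $\cL u=0$ are then exactly the harmonic functions on $\Omega'$.

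Let $g\ge0$ be a competitor in \eqref{eq:modulus}. Averaging it over rotations increases its two norms by at most a constant factor. By Harnack's inequality, it changes $\omega(g)$ by at most a constant factor. Conversely, a planar competitor gives one on $\Omega$ after a cutoff and a rotation. So $\rho$ is comparable for $\Omega$ and $\Omega'$, which completes the proof of Theorem~\ref{thm:sharp}.\qed

\section{Conclusion and Discussion}\label{sec:conclusion}
On an Ahlfors regular fractal boundary, the physics-informed loss still converges at a rate set by the boundary dimension. The error in the solution is governed by elliptic measure, which is necessarily much more concentrated than the uniform design. This concentration gives the sharp range \eqref{eq:range} and reverses the sampling budget in dimensions two and three. For interior accuracy, placing the sensors at exit points of the diffusion removes the loss.

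Several questions remain. Our priors depend on $\beta$, $K$, the operator, and the target region, and they use very wide networks. We make no claim about their computational cost, or about the solution error of the fully connected priors of \cite{Og,KK} on fractal domains. When $\beta\le(d-2)s$, which requires $d\ge5$, we prove a polynomial loss but not the lower bound in \eqref{eq:range}. We do not know whether the threshold in Theorem~\ref{thm:renyi} is optimal for $d\ge3$, or whether the logarithms in \eqref{eq:global} can be removed. Some regularity of the coefficients is needed, since for suitable rough coefficients the elliptic measure of a snowflake is its Hausdorff measure \cite{Per}. The weakest sufficient regularity remains to be determined.

\end{document}
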